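\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\operatorname{E}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\G}{\mathcal{G}}

\title{One-pass space complexity of the Lov\'asz local lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much memory is needed to find the assignment promised by the Lov\'asz local lemma when the constraints can be read only once. An instance has $n$ variables and $m$ bad events on at most $k$ variables each, and the forbidden tuples of these events arrive in arbitrary order. The algorithm of Moser and Tardos~\cite{MT} needs little memory but $O(\log m)$ passes. Radhakrishnan, Shannigrahi and Venkat~\cite{RSV} two-color hypergraphs in one pass, but under a global bound on the number of edges. Under the local condition, the one-pass methods known to us use memory exponential in $k$. We show that the right exponent is $\sqrt{k}$, up to logarithmic factors. One pass and $\mathrm{poly}(n,m)\cdot 2^{O(\sqrt{k\log m})}$ words suffice over any alphabets. On the other hand, $2^{\Omega(\sqrt{k}/\log^{3/2}k)}$ bits are necessary for Boolean instances with $n,m=\mathrm{poly}(k)$. In particular, the local lemma for $k$-SAT has no one-pass algorithm with memory polynomial in the number of variables. Our algorithm builds on the idea of Deshpande and Pratap~\cite{DP} that many rounds of adaptive sampling can be fed from independent proposals drawn in advance.
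\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{Lov\'asz local lemma}~\cite{EL} says that a collection of unlikely events can all be avoided, provided each of them shares variables with only a few others. It is a basic tool for satisfiability, coloring, routing and scheduling~\cite{AS,HSS}. A random assignment almost never avoids all the events, so algorithms for the lemma sample adaptively: they look at the constraints, draw some values, and look again~\cite{MT}. When the constraints are too many to store, each look costs a pass over the input.

We work with the following streaming form of the variable model of Moser and Tardos.

\medskip
\noindent\textbf{Streaming local lemma:} There are $n$ variables. Variable $i$ ranges over a finite set $\Sigma_i$ with a known distribution $\mu_i$ of full support, and $\mu$ denotes the product distribution. There are at most $m$ bad events, where $m\ge2$ is known. Event $j$ has a nonempty \emph{scope} $K_j\subseteq[n]$ of size at most $k$ and a \emph{table} $F_j\subseteq\prod_{i\in K_j}\Sigma_i$ of forbidden tuples. Each event has probability at most $p$ under $\mu$, its scope meets the scopes of at most $d$ other events, and
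\begin{equation}\label{eq:lll}
e\,p\,(d+1)\le 1 .
\end{equation}
The stream lists the triples $(j,K_j,\sigma)$ with $\sigma\in F_j$, in an arbitrary order fixed in advance. At the end we must output, with probability at least $2/3$, a \emph{solution}, that is, an assignment $y$ whose restriction $y_{K_j}$ lies outside $F_j$ for every $j$.
\medskip

For uniform Boolean variables a forbidden tuple is a clause, so the input is a $k$-CNF formula. Every $k$-CNF formula in which each clause meets at most $2^k/e-1$ others is an instance.

We think of $k$ as large. The input can then be exponentially longer than the output, since it has up to $mp2^k$ tuples in the Boolean case and more over larger alphabets. We count memory only, and place no limit on the computation done after the pass. A word holds an index, a value of a variable, or a number with $O(\log(nm))$ bits.

The question we study is whether the local lemma has a one-pass algorithm with polynomial memory, and if not, how much memory one pass needs. Such an algorithm is known when the total probability of the bad events is small, as in the work of Radhakrishnan \textit{et al.}~\cite{RSV} on hypergraph two-coloring. Under the local condition~\eqref{eq:lll}, we know of no earlier one-pass algorithm with memory $2^{o(k)}$, and of no superpolynomial lower bound for randomized algorithms.

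\subsection{Our results}

We determine the logarithm of the one-pass space complexity up to polylogarithmic factors.
\begin{itemize}
\item One pass and $\mathrm{poly}(n,m)\cdot2^{O(\sqrt{k\log m})}$ words suffice under~\eqref{eq:lll}, whatever the alphabets and the distributions $\mu_i$ (Theorem~\ref{thm:upper}). The algorithm never outputs a wrong assignment.
\item Every one-pass algorithm needs $2^{\Omega(\sqrt{k}/\log^{3/2}k)}$ bits on Boolean instances with $n,m=\mathrm{poly}(k)$. This remains true if the right side of~\eqref{eq:lll} is replaced by any inverse polynomial in $k$ (Theorem~\ref{thm:lower}).
\end{itemize}
We also observe that two passes and quasi-polynomial memory suffice when~\eqref{eq:lll} holds with constant slack (Proposition~\ref{prop:two}). So a second pass gives a nearly exponential saving.

The algorithm draws independent proposals for every variable before reading the stream, and attaches a cost to each. We show that an $n$-round adaptive sampler for solutions can be run on these proposals while paying only $O(\log m)$ inside every scope. Few tuples are that cheap, and only those have to be stored.

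\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec:related} reviews earlier work and the ideas we borrow. Section~\ref{sec:alg} describes the algorithm and analyzes one round of sampling. Section~\ref{sec:upper} proves the upper bounds, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related work}\label{sec:related}

\subsection{Resampling-based algorithms}

Moser and Tardos~\cite{MT} start from a random assignment and repeatedly redraw the variables of a violated event. If~\eqref{eq:lll} holds with constant slack, their parallel version ends after $O(\log m)$ rounds in expectation. A round needs only a maximal family of violated events with disjoint scopes, which can be collected greedily in one pass. This gives $O(\log m)$ passes and $O(n)$ words. Haeupler, Saha and Srinivasan~\cite{HSS} show that both the output of this algorithm and a random solution are locally dominated by $\mu$. We use the same property, in the form of inequality~\eqref{eq:W0}.

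\subsection{Sparsification-based streaming algorithms}

Radhakrishnan \textit{et al.}~\cite{RSV} two-color a $k$-uniform hypergraph with at most $\frac1{10}\sqrt{k/\ln k}\;2^k$ edges using one pass and $O(n\log n)$ bits. They also show that deterministic algorithms need exponential memory for this task. This is the closest earlier work. Its hypothesis bounds the total number of constraints, whereas~\eqref{eq:lll} bounds only the number near each constraint.

The palette sparsification of Assadi, Chen and Khanna~\cite{ACK} samples $O(\log n)$ colors per vertex and stores the edges whose endpoints share a sampled color. One can treat a general instance in the same way, by drawing in advance the $O(\log m)$ values that the Moser--Tardos algorithm may use for each variable. This leaves up to $O(\log m)^k$ tuples per scope. For Boolean variables and large $k$ it typically leaves all of them.

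\subsection{Comparison with other results on sampling from fixed proposals}

Deshpande and Pratap~\cite{DP}, following work of Bachem \textit{et al.}~\cite{BLHK} on $k$-means seeding, turn multi-round adaptive sampling for $\ell_p$ subspace approximation into a one-pass algorithm. All their rounds draw on independent proposals from a fixed distribution. They show that an adaptive distribution can stray far from the proposal distribution only after their potential, the approximation error, has dropped.

We take both of these ideas from them. Our setting needs a separate potential for every scope, and a bound on the accumulated deviation over $k$ rounds. To get the latter, we replace their Metropolis walk by the exponential race of Maddison, Tarlow and Minka~\cite{MTM} and Li and El Gamal~\cite{LE}, which selects an exact sample from independent proposals. Coupling a distribution to a product distribution one coordinate at a time is due to Marton~\cite{Marton}, and Lemma~\ref{lem:local} can be read as a local form of her inequality.

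\section{Proposal sampling algorithm}\label{sec:alg}

Let $\G$ be the set of solutions. \emph{Adaptive sampling} produces a solution in $n$ rounds. Given $y_1,\dots,y_{i-1}$, it sets $y_i=a$ with probability
\begin{equation}\label{eq:adaptive}
\mu_i(a)f_i(a),\qquad\text{where}\quad
f_i(a)=\frac{\mu(\G\mid y_1,\dots,y_{i-1},a)}{\mu(\G\mid y_1,\dots,y_{i-1})}.
\end{equation}
The density $f_i$ depends on the whole input and on the earlier rounds. The distribution $\mu_i$ is known from the start, so we use it for the proposals.

For each variable $i$, let i.i.d.\ proposals from $\mu_i$ arrive at the times of a Poisson process of rate $1$, independently over $i$. Let $\tau_i(a)$ be the first time at which the value $a$ is proposed. These times are independent, and $\tau_i(a)$ is exponential with rate $\mu_i(a)$. The \emph{race} with density $f_i$ selects the value that minimizes $\tau_i(a)/f_i(a)$. This ratio is exponential with rate $\mu_i(a)f_i(a)$, so the winner has exactly the distribution~\eqref{eq:adaptive}.

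We charge a value according to how late it was proposed. For a value $a$ and a tuple $\sigma$ on a set $K$ of variables, define
\[
\cost_i(a)=\ln\frac{\tau_i(a)}{\min_b\tau_i(b)},\qquad
\cost(\sigma)=\sum_{i\in K}\cost_i(\sigma_i).
\]

\begin{tcolorbox}[colback=black!5!white,colframe=black!75!black]
\textbf{One-pass local lemma algorithm:}

\textbf{Input:} a stream of forbidden tuples and a threshold $L>0$.\\
\textbf{Output:} a solution, or \textsc{fail}.
\begin{enumerate}
\item Before the pass, draw proposals for each variable $i$ until $e^L$ times the first arrival time. Keep the set $P_i$ of proposed values, with their costs. These are exactly the values of cost at most $L$.
\item On reading $(j,K_j,\sigma)$, record the scope $K_j$ if it is new. Store $\sigma$ if all its values lie in the sets $P_i$ and $\cost(\sigma)\le L$.
\item After the pass, enumerate $y\in P_1\times\dots\times P_n$. Output the first $y$ such that, on every recorded scope $K$, we have $\cost(y_K)\le L$ and $y_K$ is not a stored tuple. If there is none, output \textsc{fail}.
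\end{enumerate}
\end{tcolorbox}

Any output is a solution, because a forbidden tuple of cost at most $L$ would have been stored. The algorithm never computes the densities $f_i$. We run the races only in the analysis, to show that step~3 has something to find.

Lemma~\ref{lem:race} concerns one round. It says that the cost of the winner is paid for by the density at the winner. We omit the index $i$.

\begin{lemma}\label{lem:race}
Let $f\ge0$ satisfy $\sum_a\mu(a)f(a)=1$, let $y$ be the winner of the race with density $f$, and let $\gamma=1/40$. Then
\[
\E\left[f(y)^{-1/2}\,e^{\gamma\cost(y)}\right]\le1 .
\]
\end{lemma}

\begin{proof}
The winning ratio $S=\tau(y)/f(y)$ is exponential with mean $1$ and is independent of $y$. Condition on $y=a$ and on $S$. For $b\ne a$, the difference $\tau(b)-f(b)S$ is then exponential with rate $\mu(b)$. For $x\ge0$, the event $\cost(a)>x$ requires $\tau(b)<f(a)Se^{-x}$ for some $b\ne a$. A union bound, averaged over $S$, gives
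\begin{equation}\label{eq:tail}
\Pr[\cost(y)>x\mid y=a]\le\sum_b\mu(b)\left(f(a)e^{-x}-f(b)\right)_+ .
\end{equation}
Put $g=\sqrt f$ and $h(a)=\E[e^{\gamma\cost(y)}-1\mid y=a]$, with $h(a)=0$ if $f(a)=0$. Since $\gamma\le1/2$,
\[
h(a)\le\gamma\int_0^\infty e^{x/2}\Pr[\cost(y)>x\mid y=a]\,dx .
\]
For $u,v\ge0$, direct integration gives $\int_0^\infty e^{x/2}(u^2e^{-x}-v^2)_+\,dx=2(u-v)_+^2$. Hence
\begin{equation}\label{eq:h1}
h(a)\le2\gamma\sum_b\mu(b)\,(g(a)-g(b))_+^2 .
\end{equation}
The probability in~\eqref{eq:tail} is also at most $\min\{1,g(a)^2e^{-x}\}$. For $g(a)\ge1$ this gives
\begin{equation}\label{eq:h2}
h(a)\le\gamma\,\bigl(2(g(a)-1)+2g(a)\bigr)\le4\gamma g(a).
\end{equation}

Let $V=\sum_a\mu(a)(g(a)-1)^2$. As $\sum_a\mu(a)g(a)^2=1$, we have $\sum_a\mu(a)g(a)=1-V/2$. The expectation in the lemma therefore equals
\[
\sum_a\mu(a)g(a)(1+h(a))=1-\frac V2+\sum_a\mu(a)g(a)h(a).
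\]
By~\eqref{eq:h1}, the terms of the last sum with $g(a)\le2$ add up to at most
\[
4\gamma\sum_{a,b}\mu(a)\mu(b)(g(a)-g(b))_+^2=4\gamma\operatorname{Var}_\mu(g)\le4\gamma V .
\]
If $g(a)>2$, then~\eqref{eq:h2} gives $g(a)h(a)\le4\gamma g(a)^2\le16\gamma(g(a)-1)^2$, so these terms add up to at most $16\gamma V$. The lemma follows because $20\gamma=1/2$.
\end{proof}

The next lemma bounds the probability that step~2 stores a given tuple. The square root in our space bound comes from here.

\begin{lemma}\label{lem:count}
For every tuple $\sigma$ on a set $K$ of at most $k$ variables,
\[
\Pr[\cost(\sigma)\le L]\le e^{L+2\sqrt{kL}}\prod_{i\in K}\mu_i(\sigma_i).
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$, a variable, and a value $a$ of probability $w$. We claim that
\[
\E\,e^{-(1+\eta)\cost(a)}\le w\,(1+1/\eta).
\]
This is clear if $w=1$. Otherwise let $\tau'=\min_{b\ne a}\tau(b)$, which is exponential with rate $1-w$ and independent of $\tau(a)$. The event $\tau(a)<\tau'$ contributes $w$. Its complement contributes
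\[
\E\int_{\tau'}^\infty\left(\frac{\tau'}{x}\right)^{1+\eta}we^{-wx}\,dx
\le\frac w\eta\,\E\left[\tau'e^{-w\tau'}\right]=\frac{w(1-w)}\eta ,
\]
which proves the claim. By independence and Markov's inequality,
\[
\Pr[\cost(\sigma)\le L]\le e^{(1+\eta)L+k/\eta}\prod_{i\in K}\mu_i(\sigma_i).
\]
Now take $\eta=\sqrt{k/L}$.
\end{proof}

\section{Streaming local lemma}\label{sec:upper}

We now pass from one round of adaptive sampling to all $n$ rounds. Lemma~\ref{lem:local} bounds the cost paid inside one scope, and Theorem~\ref{thm:upper} combines it with the local lemma itself.

For $K\subseteq[n]$, let $\G_K\supseteq\G$ be the set of assignments that avoid every event whose scope is disjoint from $K$. Membership in $\G_K$ does not depend on the variables in $K$. Assume $\mu(\G)>0$, and let $y\in\G$ be obtained by running the races with the densities~\eqref{eq:adaptive} for $i=1,\dots,n$. The potential of $K$ after round $i$ is
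\[
W_i=\frac{\mu(\G_K\mid y_1,\dots,y_i)}{\mu(\G\mid y_1,\dots,y_i)} .
\]
Thus $W_0=\mu(\G_K)/\mu(\G)$ and $W_n=1$.

\begin{lemma}\label{lem:local}
For every $K\subseteq[n]$, we have $\E\,e^{\gamma\cost(y_K)}\le\sqrt{W_0}$.
\end{lemma}

\begin{proof}
Define
\[
M_i=\sqrt{W_i}\;\exp\Bigl(\gamma\sum_{l\in K,\ l\le i}\cost_l(y_l)\Bigr),
\]
and let $\E_i$ denote expectation given the proposals for the variables $1,\dots,i-1$. These proposals determine $f_i$ and are independent of the proposals for variable $i$. It suffices to show $\E_iM_i\le M_{i-1}$, since $M_0=\sqrt{W_0}$ and $M_n=e^{\gamma\cost(y_K)}$.

Suppose $i\in K$. The numerator of the potential does not change in round $i$, and its denominator is multiplied by $f_i(y_i)$. Hence
\[
M_i=M_{i-1}\,f_i(y_i)^{-1/2}e^{\gamma\cost_i(y_i)},
\]
and Lemma~\ref{lem:race} applies.

Suppose $i\notin K$. No cost is added, and by~\eqref{eq:adaptive},
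\[
\E_iW_i=\sum_{a:\,f_i(a)>0}\mu_i(a)\,\frac{\mu(\G_K\mid y_1,\dots,y_{i-1},a)}{\mu(\G\mid y_1,\dots,y_{i-1})}\le W_{i-1}.
\]
Jensen's inequality gives $\E_i\sqrt{W_i}\le\sqrt{W_{i-1}}$.
\end{proof}

To bound $W_0$ we use the statement that the usual inductive proof of the local lemma establishes.

\begin{proposition}[\cite{EL}; see the proof of Lemma 5.1.1 in~\cite{AS}]\label{prop:lll}
Let $x\in(0,1)$ satisfy $p\le x(1-x)^d$. Then $\mu(\G)>0$. Moreover, each bad event has probability at most $x$ conditioned on the avoidance of any family of other bad events.
\end{proposition}

Take $x=1/(d+2)$. Then $(1-x)^{d+1}\ge1/e$ and $x(1-x)^d=(1-x)^{d+1}/(d+1)$, so~\eqref{eq:lll} implies the hypothesis. If $K$ is a scope, at most $d+1$ events meet it. Conditioning on their avoidance one at a time gives
\begin{equation}\label{eq:W0}
W_0=\frac{\mu(\G_K)}{\mu(\G)}\le(1-x)^{-(d+1)}\le e .
\end{equation}

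\begin{theorem}\label{thm:upper}
Assume~\eqref{eq:lll}, let $\delta\in(0,1)$, and set $L=40\ln(2m/\delta)$. The one-pass local lemma algorithm outputs a solution with probability at least $1-\delta$, and otherwise outputs \textsc{fail}. It records at most $m$ scopes, and in expectation it keeps at most $ne^L$ proposals and
\[
mp\cdot e^{L+2\sqrt{kL}}
\]
forbidden tuples. Consequently, the streaming local lemma can be solved in one pass with $\mathrm{poly}(n,m)\cdot2^{O(\sqrt{k\log m})}$ words of memory in the worst case.
\end{theorem}

\begin{proof}
Let $y$ be the solution produced by the races. For each scope $K$, Lemma~\ref{lem:local}, inequality~\eqref{eq:W0} and Markov's inequality give
\[
\Pr[\cost(y_K)>L]\le\sqrt e\,e^{-\gamma L}\le\delta/m .
\]
So with probability at least $1-\delta$, the cost of $y$ is at most $L$ on every scope. Costs are nonnegative, so in that case $y_i\in P_i$ for every variable that lies in a scope. After setting the other variables to their first proposals, $y$ passes the test in step~3.

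The first arrival time has mean $1$, so step~1 draws $1+(e^L-1)=e^L$ proposals per variable in expectation. The tuples of each table have total probability at most $p$, so summing Lemma~\ref{lem:count} over the tables bounds the expected number of stored tuples. The enumeration in step~3 needs $O(n)$ further words.

For the last claim, take $\delta=1/6$ and give up if the memory exceeds six times the bound on its expectation. To store costs with finite precision, round each one down to a multiple of $1/k$, and use the rounded costs in both step~2 and step~3. Every output is still a solution, and $y$ still passes the test. Every stored tuple has true cost at most $L+1$, so the space bound holds with $L+1$ in place of $L$.
\end{proof}

The algorithm has to prepare for scopes it has not yet seen. If a first pass reveals the scopes, then drawing the Moser--Tardos samples in advance is much cheaper.

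\begin{proposition}\label{prop:two}
If $ep(d+1)\le1/2$, then two passes and $\mathrm{poly}(n,m)\cdot(d+2)^{O(\log m)}$ words suffice.
\end{proposition}

\begin{proof}
We use two facts about the witness trees of~\cite{MT}. Put $q=1/(e(d+1))$ and $x=1/(d+2)$, so that $q\le x(1-x)^d$.
\begin{enumerate}
\item[(i)] The sum of $q^{|\mathcal T|}$ over the proper witness trees $\mathcal T$ with a given root is at most $x/(1-x)=1/(d+1)$~\cite[Section~3]{MT}.
\item[(ii)] Suppose we append an event to a prefix of the execution log, whether or not it is violated, and build the witness tree of this last entry. The tree is proper, and a given tree $\mathcal T$ arises in this way with probability at most $p^{|\mathcal T|-1}$. This is the check of~\cite[Lemma~2.1]{MT} with the root left out; compare~\cite{HSS}.
\end{enumerate}
Let $h=\lceil\log_2(9m)\rceil$. If the events meeting $K_j$ are resampled $h$ times in total, then appending event $j$ gives a tree with at least $h$ non-root vertices. Since $p\le q/2$, this has probability at most $2^{-h}\sum_{\mathcal T}q^{|\mathcal T|-1}\le e2^{-h}$. So with probability at least $2/3$, every scope meets fewer than $h$ resamplings.

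Record the scopes in the first pass, and draw $h$ values for each variable. As long as a scope $K$ has met fewer than $h$ resamplings, its current tuple is determined by the multiset of resampled events that meet it. This leaves at most $(d+2)^h$ candidate tuples on $K$. In the second pass, record which candidates are forbidden. Then run the Moser--Tardos algorithm from memory, and give up if some scope meets $h$ resamplings.
\end{proof}

\section{One-pass lower bound}\label{sec:lower}

In this section we show that the square root in Theorem~\ref{thm:upper} is necessary. Lemma~\ref{lem:lists} shows that a small memory confines the output to a short list of tuples on almost every scope. Later scopes cut the earlier ones at random, and Lemma~\ref{lem:rigid} shows that these lists then leave only a few essentially different assignments. The last part of the stream rules out all of them.

\medskip
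\noindent\textbf{The instance.} Fix a constant $a\ge0$, let $k$ be even and large, and set
\begin{gather*}
\rho=k^{-a-2},\qquad \theta=\sqrt{2k\ln(1/\rho)},\qquad T=\lceil\log_2(1+k\rho^{-9})\rceil,\\
\beta=\frac1{20(T+1)},\qquad t=\lceil\rho^{-1}\ln(2/\beta)\rceil,\qquad N=(T+1)t .
\end{gather*}
Note that $T=O(\log k)$. The variables are uniform in $\{-1,1\}$, and they are divided into $N$ independent \emph{gadgets} of $2^Tk$ variables each.

A gadget has levels $j=0,\dots,T$. Level $j$ partitions its variables into scopes $K_{j,u}$ of size $k$, indexed by $u\in\{0,1\}^T$. Level $0$ is a fixed partition. To form level $j$, split each $K_{j-1,u}$ uniformly at random into equal halves $K_{j-1,u}^0$ and $K_{j-1,u}^1$, and recombine the halves as in a butterfly network:
\begin{equation}\label{eq:butterfly}
K_{j,u}=K_{j-1,u}^{\,u_j}\ \cup\ K_{j-1,u\oplus e_j}^{\,u_j},
\end{equation}
where $u\oplus e_j$ is $u$ with bit $j$ flipped. Each scope carries one event. Hence $n=N2^Tk$ and $m=N2^T(T+1)$ are polynomial in $k$.

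The stream has phases $0,\dots,T$ followed by a final phase, and each phase covers all the gadgets.
\begin{itemize}
\item Phase $j<T$ presents the scopes of level $j$, and phase $T$ presents the scopes $K_{T,0}$. All these scopes have \emph{random tables}, in which each tuple is forbidden independently with probability $\rho$.
\item The final phase presents the scopes $K=K_{T,u}$ with $u\ne0$. Each has an independent uniform \emph{center} $z_K\in\{-1,1\}^K$, and forbids the tuples $\sigma$ with $\langle\sigma,z_K\rangle\ge\theta$.
\end{itemize}
By Hoeffding's inequality, the events of the final phase have probability at most $\rho$. By a Chernoff bound, with probability $1-o(1)$ every random table has density at most $2\rho$. A variable lies in one scope per level, so a scope meets at most $kT$ others. With probability $1-o(1)$, the instance therefore satisfies
\begin{equation}\label{eq:slack}
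ep(d+1)\le2e\rho\,(kT+1)\le k^{-a}.
\end{equation}

The first lemma is a compression argument of a standard kind.

\begin{lemma}\label{lem:lists}
Fix the scopes of a phase $j\le T$, and let $\omega$ denote their random tables. Let $\mathcal E$ be a set of values of $\omega$ with $\Pr[\mathcal E]\ge\beta2^{-s}$. Call an assignment $y$ \emph{safe} if $\Pr[y\text{ avoids all tables in }\omega\mid\mathcal E]\ge\beta$. Then each scope $K$ of the phase can be given a list $\mathcal L(K)$ of at most
\[
r=6\,(s+\ln(1/\beta))/\beta
\]
tuples, so that every safe $y$ has $y_K\notin\mathcal L(K)$ for fewer than $t$ of these scopes.
\end{lemma}

\begin{proof}
Start with empty lists. While some safe assignment has at least $t$ unlisted restrictions, add these restrictions to the lists. Suppose that this takes $R$ steps. Every list then has at most $R$ tuples, so it remains to show $R\le r$.

Let $X$ be the number of steps in which none of the added tuples is forbidden by $\omega$. Different steps add different pairs of a scope and a tuple. Thus $X$ is a sum of $R$ independent indicators, each of mean at most $(1-\rho)^t\le\beta/2$, and so $\E\,2^X\le e^{\beta R/2}$. Each step used a safe assignment, so $\E[X\mid\mathcal E]\ge\beta R$. By Jensen's inequality, $\E[2^X\mid\mathcal E]\ge2^{\beta R}$. It follows that
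\[
\beta2^{-s}\le\Pr[\mathcal E]\le e^{-\beta R(\ln2-1/2)}\le e^{-\beta R/6},
\]
which gives $R\le r$.
\end{proof}

Suppose now that every scope with a random table has a list. An assignment is \emph{listed on a gadget} if its restriction to each such scope of the gadget belongs to the list. The split of a scope $K$ is \emph{$\lambda$-balanced} if any two tuples of $\mathcal L(K)$, at Hamming distance $\Delta$ say, differ on each half in a number of places within $\sqrt{\lambda\Delta}$ of $\Delta/2$.

\begin{lemma}\label{lem:rigid}
Suppose all the splits in a gadget are $\lambda$-balanced. If $y$ and $y'$ are listed on this gadget and agree on $K_{T,0}$, then they differ in at most $16T^2\lambda$ places on each $K_{T,u}$.
\end{lemma}

\begin{proof}
Write $\Delta(K)$ for the number of places in $K$ where $y$ and $y'$ differ. Let $A_j(u)$ be the average of $\Delta(K_{j,v})$ over the $2^{T-j}$ indices $v$ that agree with $u$ in the first $j$ bits. Then $A_T(u)=\Delta(K_{T,u})$, while $A_0(u)=A_0$ does not depend on $u$.

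By~\eqref{eq:butterfly}, the scopes averaged in $A_j(u)$ are made up of exactly one half of each scope averaged in $A_{j-1}(u)$. There are twice as many of the latter. So $A_j(u)$ is twice the average of $\Delta$ over these halves. Balance and the concavity of the square root give
\[
|A_j(u)-A_{j-1}(u)|\le2\sqrt{\lambda A_{j-1}(u)},
\qquad\text{and hence}\qquad
\left|\sqrt{A_j(u)}-\sqrt{A_{j-1}(u)}\right|\le2\sqrt\lambda .
\]
Summing over $j$, we see that $\sqrt{\Delta(K_{T,u})}$ is within $2T\sqrt\lambda$ of $\sqrt{A_0}$ for every $u$. Since $\Delta(K_{T,0})=0$, we get $\sqrt{\Delta(K_{T,u})}\le4T\sqrt\lambda$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $a\ge0$ there is a $c>0$ such that the following holds for all sufficiently large even $k$, with $n,m=k^{O(1)}$ as above. Consider the instances with $n$ uniform Boolean variables, at most $m$ events, scopes of size $k$, and $ep(d+1)\le k^{-a}$. Any randomized one-pass algorithm that solves each of them with probability at least $2/3$ uses at least
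\[
\exp\left(c\sqrt k/\ln^{3/2}k\right)
\]
bits of memory. This holds even if the tuples of each table arrive consecutively.
\end{theorem}

\begin{proof}
Suppose an algorithm uses less memory. Add the current position in the stream to its state, at a cost of $O(k)$ bits. The state then has $s\le2\exp(c\sqrt k/\ln^{3/2}k)$ bits. By~\eqref{eq:slack} and averaging, we can fix the random bits so that the resulting deterministic algorithm solves our random instance with probability at least $2/3-o(1)$. Let $y$ be its output.

Take $r$ from Lemma~\ref{lem:lists} and put $\lambda=\ln(10mr)$. Then $\lambda\le c\sqrt k/\ln^{3/2}k+O(\log k)$. Since $\theta=\Theta(\sqrt{k\ln k})$ and $T=O(\log k)$, a small enough $c$ ensures
\begin{equation}\label{eq:small}
16T^2\lambda\le\theta/2 .
\end{equation}

\emph{The output is listed on some gadget.} For $j\le T$, let $\omega_j$ denote the tables of phase $j$. Let $\mathcal E_j$ be the set of values of $\omega_j$ that lead from the actual state before the phase to the actual state after it, given the scopes of the phase. There are at most $2^s$ states, so the event $\Pr[\mathcal E_j]<\beta2^{-s}$ has probability at most $\beta$. In that case give the scopes of the phase empty lists. Otherwise give them the lists of Lemma~\ref{lem:lists}, chosen by a fixed rule. In both cases the lists are determined by the end of phase $j$.

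Condition on the state after phase $j$ and on all the random choices other than $\omega_j$. This fixes $y$, and $\omega_j$ has its original distribution conditioned on $\mathcal E_j$. So the probability that $y$ is a solution but is not safe for phase $j$ is at most $\beta$.

Over all the phases, these exceptional events have probability at most $2\beta(T+1)=1/10$. Outside them, a correct output is unlisted on fewer than $(T+1)t=N$ scopes in total. It is therefore listed on at least one gadget.

\emph{All splits are balanced.} The split of a scope of level $j$ is independent of phases $0,\dots,j$, and hence of its list. Take two tuples of the list at distance $\Delta>0$. Their number of differences in the first half is hypergeometric with mean $\Delta/2$. By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, it deviates from the mean by more than $\sqrt{\lambda\Delta}$ with probability at most $2e^{-2\lambda}$. The second half has the opposite deviation. So all the splits are $\lambda$-balanced, except with probability at most $2mr^2e^{-2\lambda}\le1/50$.

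\emph{No listed assignment survives the final phase.} Condition on all the splits and on phases $0,\dots,T$. In each gadget, group the listed assignments by their restriction to $K_{T,0}$, and fix a representative of each group. There are at most $Nr$ representatives, and they are independent of the centers.

Let $w$ be a representative and let $K$ be a final-phase scope of its gadget. Then $\langle w_K,z_K\rangle$ is a sum of $k$ independent signs. For even $b\le k$, the entropy estimate for binomial coefficients shows that such a sum equals $b$ with probability at least $e^{-b^2/k}/(k+1)$. Let $b$ be the least even integer with $b\ge2\theta$. Then $b^2/k=8\ln(1/\rho)+o(1)$, and since $\rho\le k^{-2}$,
\[
\Pr[\langle w_K,z_K\rangle\ge2\theta]\ge\frac{\rho^8}{2(k+1)}\ge\rho^9 .
\]
The gadget has $2^T-1\ge k\rho^{-9}$ final-phase scopes, with independent centers. So, except with probability $Nre^{-k}=o(1)$, every representative $w$ has a final-phase scope $K$ in its gadget with $\langle w_K,z_K\rangle\ge2\theta$.

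Suppose this happens and all the splits are balanced. Let $y'$ be listed on a gadget, and let $w$ and $K$ be its representative and the corresponding scope. By Lemma~\ref{lem:rigid} and~\eqref{eq:small}, $y'$ and $w$ differ in at most $\theta/2$ places on $K$. Hence $\langle y'_K,z_K\rangle\ge\theta$, and $y'$ is not a solution.

The algorithm therefore succeeds with probability at most $1/10+1/50+o(1)$, which is a contradiction.
\end{proof}

When the hard instances are read as $k$-CNF formulas, each clause meets fewer than $p(d+1)2^k\le2^k/(ek^a)$ others. So Theorem~\ref{thm:lower} applies to the usual form of the local lemma for $k$-SAT. It shows that one pass needs $\exp(n^{\Omega(1)})$ bits there, where $n$ is the number of variables.

\section{Conclusion and open questions}\label{sec:conclusion}

For polynomially many variables and events, the one-pass space complexity of the local lemma is $\exp(k^{1/2+o(1)})$. Several questions remain.

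In this range our two bounds differ by a factor of $O(\log^2k)$ in the exponent, and we do not know which is closer to the truth. Our algorithm also ends with an exhaustive search. It would be useful to replace this by a procedure whose running time is polynomial in the memory used.

Finally, Theorem~\ref{thm:upper} records all the scopes, so it saves nothing when each scope carries only a few forbidden tuples. For $k$-CNF formulas with exponentially many scopes, we rule out polynomial memory but give no matching algorithm. For hypergraph two-coloring under the local condition, the one-pass problem remains open, because our lower bound uses arbitrary tables.

\begin{thebibliography}{99}

\bibitem{AS}
N.~Alon and J.~H.~Spencer.
\newblock \emph{The Probabilistic Method}.
\newblock Wiley, 4th edition, 2016.

\bibitem{ACK}
S.~Assadi, Y.~Chen and S.~Khanna.
\newblock Sublinear algorithms for $(\Delta+1)$ vertex coloring.
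\newblock In \emph{SODA}, 2019.

\bibitem{BLHK}
O.~Bachem, M.~Lucic, S.~H.~Hassani and A.~Krause.
\newblock Fast and provably good seedings for $k$-means.
\newblock In \emph{NIPS}, 2016.

\bibitem{DP}
A.~Deshpande and R.~Pratap.
\newblock One-pass additive-error subset selection for $\ell_p$ subspace approximation.
\newblock In \emph{ICALP}, 2022.

\bibitem{EL}
P.~Erd\H{o}s and L.~Lov\'asz.
\newblock Problems and results on 3-chromatic hypergraphs and some related questions.
\newblock In \emph{Infinite and Finite Sets}, North-Holland, 1975.

\bibitem{HSS}
B.~Haeupler, B.~Saha and A.~Srinivasan.
\newblock New constructive aspects of the Lov\'asz local lemma.
\newblock \emph{Journal of the ACM}, 58(6), 2011.

\bibitem{Hoeffding}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

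\bibitem{LE}
C.~T.~Li and A.~El~Gamal.
\newblock Strong functional representation lemma and applications to coding theorems.
\newblock \emph{IEEE Transactions on Information Theory}, 64(11), 2018.

\bibitem{MTM}
C.~J.~Maddison, D.~Tarlow and T.~Minka.
\newblock A$^*$ sampling.
\newblock In \emph{NIPS}, 2014.

\bibitem{Marton}
K.~Marton.
\newblock A simple proof of the blowing-up lemma.
\newblock \emph{IEEE Transactions on Information Theory}, 32(3):445--446, 1986.

\bibitem{MT}
R.~A.~Moser and G.~Tardos.
\newblock A constructive proof of the general Lov\'asz local lemma.
\newblock \emph{Journal of the ACM}, 57(2), 2010.

\bibitem{RSV}
J.~Radhakrishnan, S.~Shannigrahi and R.~Venkat.
\newblock Hypergraph two-coloring in the streaming model.
\newblock arXiv:1512.04188, 2015.

\end{thebibliography}
\end{document}
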